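# The Price of Nodal Efficiency: Edge Lower Bounds for Graph-Level Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Caterpillar GNNs replace message passing by a computational graph that has fewer nodes and still encodes colored-walk counts. In experiments this saving rarely costs many additional edges, but only the trivial quadratic bound on the edges was known. We show that the saving is expensive in the worst case for every colored, weighted computational graph that reproduces the counts.

For every $\varepsilon>0$, height $h\ge2$ and depth $L\ge3$, we construct graphs with $n$ vertices and $O(n)$ edges on which the Caterpillar GNN has at most $\varepsilon n$ nodes per layer. Yet having at most $(1-\varepsilon)n$ nodes in layer $L$ already forces $\Omega(n^{3/2})$ edges. On a second sparse family, having the fewest possible nodes forces $\Omega(n^{2-1/f_{L+1}})$ edges, where $f_j$ is the $j$-th Fibonacci number. A general upper bound matches both results on their respective families. The matrices of Caterpillar GNNs themselves attain the quadratic bound.

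## 1 Introduction

Most graphs in learning applications are sparse, and message passing (MP) benefits from this directly. Each layer of its computational graph has one node per vertex and two connections per edge. The nodes determine the cost of transforming features, and the connections determine the cost of aggregating them.

Černý [2025] proposed to reduce the first cost by giving up some expressivity. Graph-level aggregation (GLA) colors the vertices by $h$ rounds of color refinement and retains only the counts of colored walks. These counts are as expressive as homomorphism counts from caterpillars of height $h$. The resulting Caterpillar GNN keeps one node per linearly independent colored walk, which often makes its layers much smaller than those of MP.

The second cost is less well understood. On several benchmark collections, the reduced matrices of GLA have at most about twice as many nonzero entries as the adjacency matrix. The only guarantee for this ratio is the trivial $n^2/|E|$ [Černý, 2025, Appendix C.3]. A bad example for these particular matrices would not settle the matter, since another basis or some spare nodes might restore sparsity. We therefore ask: *can any computational graph combine the nodes of GLA with the edges of MP?*

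The answer is negative, even when nearly all of the saving is given up (Table 1).

| Nodes allowed in layer $L$ | Edges in the worst case | Source |
|---|---|---|
| $n$ | $O(n)$ | MP |
| $(1-\varepsilon)n$, although $\varepsilon n$ suffice | $\Omega(n^{3/2})$ | Theorem 4.3 |
| minimum plus $s$ | $\Omega\big(n^{2-1/f_{L+1}}/(s+1)\big)$ | Theorem 4.2 |
| minimum, with the matrices of GLA | $\Theta(n^2)$ | Proposition 4.1 |

*Table 1: Inputs with $n$ vertices and $O(n)$ edges, for fixed $h\ge2$ and $L\ge3$.*

We contribute the following.

1. We show that GLA has the fewest possible nodes, and we relate the edges of any alternative to sparse spanning sets of subspaces (Section 3).
2. We prove that the trivial bound is tight for GLA, and that no change of basis improves it by more than a factor $O(n^{1/f_{L+1}})$ (Sections 4.1 and 4.2).
3. We prove that saving any constant fraction of the nodes can multiply the edges by $\Omega(\sqrt n)$. A polynomial loss occurs already at height one (Section 4.3).

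## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and adjacency matrix $A$. We write $[k]=\{1,\dots,k\}$ and $\mathbf 1$ for the all-ones vector. A matrix $F$ has column space $\operatorname{col}F$ and $\operatorname{nnz}(F)$ nonzero entries. The Fibonacci numbers start with $f_0=0$ and $f_1=1$.

**Colored walks.** The coloring $\chi^{(0)}$ is constant. The color $\chi^{(h+1)}(v)$ consists of $\chi^{(h)}(v)$ and the multiset of $\chi^{(h)}$-colors of the neighbors of $v$. Working *at height $h$* means using $\chi^{(h)}$, whose color set we denote by $\Sigma$.

Let $P_c$ be the diagonal projection onto the vertices of color $c$. The *incidence vector* of a word $a=a_1\cdots a_t$ is
$$w_a=P_{a_t}A\cdots P_{a_2}AP_{a_1}\mathbf 1 .$$
Its entry at $v$ counts the walks colored $a$ that end in $v$, and $\#a=\mathbf 1^\top w_a$ counts all walks colored $a$. Let $U_{t,c}$ be the span of the $w_a$ with $a\in\Sigma^t$ and $a_t=c$. Put
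$$r_{t,c}=\dim U_{t,c},\qquad r_t=\sum_c r_{t,c},\qquad d_t=\max_c r_{t,c}.$$

**Graph-level aggregation.** GLA selects incidence vectors of words of length $t$ that form a basis of $\bigoplus_cU_{t,c}$. They are the $r_t$ columns of a matrix $B_t$, and the reduced adjacency matrices are
$$C_t=(B_t^\top B_t)^{-1}B_t^\top AB_{t+1}.$$
A network of depth $L$ uses $C_1,\dots,C_L$. Its *relative density* $\delta_{h,L}$ is the average of $\operatorname{nnz}(C_t)/\operatorname{nnz}(A)$ over $t\in[L]$.

Černý measures density after adding loops and normalizing by degrees. For $h\ge1$, this only rescales entries between different colors, and our lower bounds count only such entries.

**Computational graphs.** A *computational graph* has layers $N_1,N_2,\dots$ of nodes, and each node carries one color from $\Sigma$. It has weight matrices $T_t\in\mathbb R^{N_{t+1}\times N_t}$, an initial vector $\alpha\in\mathbb R^{N_1}$, and terminal vectors $\omega_t\in\mathbb R^{N_t}$. Its *edges* are the nonzero entries of the $T_t$. With $Q_c$ projecting onto the nodes of color $c$, the *state* of a word is
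$$x_a=Q_{a_t}T_{t-1}\cdots Q_{a_2}T_1Q_{a_1}\alpha .$$
The computational graph is a *realization* of $G$ if $\omega_t^\top x_a=\#a$ for all $t\ge1$ and $a\in\Sigma^t$.

MP is the realization with $N_t=V$, $T_t=A$ and $\alpha=\omega_t=\mathbf 1$. A realization may have arbitrary real weights, and it need not be canonical or efficiently computable.

## 3 Constructing Hard Inputs

Part I identifies the realizations with fewest nodes. Part II turns their edges into a linear-algebraic quantity. Part III lets us prescribe the colors of an unattributed graph. The proofs are in Appendices A and B.

### 3.1 Part I: Fewest Nodes

**Proposition 3.1.** *The matrices $T_t=C_t^\top$ define a realization. This remains true when $B_t$ consists of arbitrary bases of the spaces $U_{t,c}$. Every realization has at least $r_{t,c}$ nodes of color $c$ in layer $t$.*

Thus GLA is optimal in its nodes. Selecting vertices in place of walks gives the same number of nodes together with a guarantee on the edges.

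**Proposition 3.2.** *Every graph has a realization with $|N_t|=r_t$ and $\operatorname{nnz}(T_t)\le2d_t|E|$ for all $t$.*

> Minimizing the nodes need not multiply the edges of MP by more than $d_t$, the largest number of nodes that share a color. Section 4 shows that a factor of this order can be necessary.

### 3.2 Part II: Reading a Subspace

**Lemma 3.3.** *Let $z_i\in U_{t+1,c_i}$ for $i$ in a finite set $I$, and let*
$$\mathcal K=\{(z_i^\top Au)_{i\in I}\mid u\in U_{t,c}\}.$$
*Suppose that a realization has at most $r_{t,c}+s$ nodes of color $c$ in layer $t$. Then there is a matrix $F$, with rows indexed by $I$ and columns indexed by these nodes, such that*

1. *$\mathcal K\subseteq\operatorname{col}F$;*
2. *$\operatorname{rank}F\le\dim\mathcal K+s$;*
3. *$F[i,v]\neq0$ only if $v$ has an edge to a node of color $c_i$ in layer $t+1$.*

We will choose $\mathcal K$ so that every such $F$ is dense. The obstacle is that $G$ is undirected. The vectors $z_i$ that read coordinates of a color class also write back into it, which fills up its space and removes the saving. We delay the $z_i$ until layer $L+1$, so that they write back only in layer $L+2$.

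### 3.3 Part III: Prescribing Colors

A *template* is a graph $H$ whose vertices are divided into at least two *levels* $H_1,H_2,\dots$, with edges only between consecutive levels. Any two consecutive levels induce a biregular graph with positive degrees.

Each level has one or two *tags*. A tag is a partition of the level into *parts* of equal size. A *class* is a maximal set of vertices that lie in the same parts.

A graph $G$ *implements* $H$ at height $h$ if

- $H$ is an induced subgraph of $G$;
- every class is a color class of $\chi^{(h)}$ on $G$;
- every vertex outside $H$ is adjacent to all or none of the vertices of each class.

We then identify each class with its color.

**Lemma 3.4.** *Let $h\ge2$, and let $H$ be a template with $J$ parts in total. Then $H$ can be implemented at height $h$ by adding $O(hJ)$ vertices and $2|V(H)|+O(J^2+hJ)$ edges.*

> With $O(\sqrt n)$ parts we can prescribe $\Theta(n)$ colors at linear cost. The tags reach the template in the last refinement round, so they cannot split its classes further.

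## 4 Characterizing the Cost of Nodal Efficiency

The proofs for this section are in Appendix C.

### 4.1 The Matrices of GLA Attain the Trivial Bound

**Proposition 4.1.** *Fix $h\ge2$. For infinitely many $n$, there is a graph with $n$ vertices and $\Theta(n)$ edges such that $\operatorname{nnz}(C_2)=\Omega(n^2)$ at height $h$, whichever walks are selected. Hence $\delta_{h,L}=\Theta(n^2/|E|)$ for every fixed $L\ge2$.*

This example concerns bases of incidence vectors. The remaining results hold for all realizations.

### 4.2 Fewest Nodes Force Nearly Quadratically Many Edges

**Theorem 4.2.** *Let $h,L\ge2$, let $f=f_{L+1}$, and let $p\ge4$ be a perfect square. There is a graph with $n=\Theta(7^Lp^f)$ vertices and $O(n)$ edges on which, for all $s\ge0$, every realization at height $h$ with $|N_L|\le r_L+s$ satisfies*
$$\operatorname{nnz}(T_L)\ge\frac{p^{2f-1}}{s+1}.$$
*The implied constants depend only on $h$.*

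For fixed $L$ and $s=0$, the bound is $\Omega(n^{2-1/f_{L+1}})$, and Proposition 3.2 matches it on these graphs. At depth five, which Černý's experiments use, it is $\Omega(n^{15/8})$. Taking $p=4$ gives $\Omega(n^2/\log^9n)$ at depth $O(\log\log n)$.

*Proof idea.* The graph encodes a tensor product of error-correcting codes, one factor per level. Spending the same power of $p$ on the edges of each level yields the Fibonacci recurrence for the sizes of the factors. Every node of a minimal layer in the last code class represents a codeword, and it needs an edge for each nonzero coordinate.

### 4.3 Any Constant Saving Forces Polynomially More Edges

Theorem 4.2 weakens as spare nodes are added. Our main result holds until the layer is almost as large as that of MP.

**Theorem 4.3.** *Fix $h\ge2$, $L\ge3$ and $0<\varepsilon<1/2$. For infinitely many $n$, there is a graph with $n$ vertices and $O(n)$ edges such that, at height $h$:*

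- *(a) $r_t\le\varepsilon n$ for all $t\le L+1$;*
- *(b) every realization with $|N_L|\le(1-\varepsilon)n$ has $\operatorname{nnz}(T_L)=\Omega(n^{3/2})$;*
- *(c) some realization has $|N_t|=r_t$ and $\operatorname{nnz}(T_t)=O(n^{3/2})$ for all $t$.*

*Proof idea.* A random subspace of dimension and length $\Theta(\sqrt n)$ needs $\Omega(n)$ nonzero entries in Lemma 3.3. It also takes $\Theta(n)$ edges to describe, so one copy gives no separation. However, $G$ can describe it once and pass it to $\Theta(\sqrt n)$ color classes along matchings. A realization pays again for every class that it compresses.

The same construction gives two variants.

**Theorem 4.4.** *Fix $L\ge3$ and $0<\varepsilon<1/2$. For each row below and each fixed height listed in it, there are $n$-vertex graphs with the stated properties for infinitely many $n$.*

| Height | Edges of $G$ | $r_t$ for $t\le L+1$ | $\operatorname{nnz}(T_L)$ whenever $\lvert N_L\rvert\le(1-\varepsilon)n$ |
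|---|---|---|---|
| $h\ge2$ | $O(n)$ | $O(n^{4/5})$ | $\Omega(n^{6/5})$ |
| $h=1$ | $O(n^{4/3})$ | at most $\varepsilon n$ | $\Omega(n^{5/3})$ |

By the first row, no realization brings both the nodes and the edges of layer $L$ within a factor $o(n^{1/5})$ of their optima. By the second row, a polynomial loss occurs at every positive height. At height zero, GLA has at most one node per layer.

**A finite version.** The lower bounds in Theorems 4.3 and 4.4 use only words of length exactly $2L+1$. Their counts are reproduced by the first $L+1$ layers of GLA followed by their mirror image (Appendix A). On the graphs of Theorem 4.3, they can therefore be computed in $2L+1$ layers with width $\varepsilon n$, or with $O(n)$ edges. Width $(1-\varepsilon)n$ requires $\Omega(n^{3/2})$ edges.

> On these inputs, saving one percent of a layer costs as many edges, up to a constant factor, as saving ninety-nine percent.

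## 5 Related Work

The canonization behind GLA extends to simplicial walks [Černý, 2026]. Černý and Seppelt [2025] study the complexity of the related equivalence problems, and Neuen and Seppelt [2026] prove the results that make the caterpillar hierarchy strict. To our knowledge, no lower bound on the density of GLA or of its alternatives was previously known.

Proposition 3.1 is a colored form of the rank characterization of weighted automata and branching programs [Fliess, 1974; Nisan, 1991]. Ranks determine the number of states but not the number of transitions. For nondeterministic automata, transitions have been studied as a separate resource [Domaratzki and Salomaa, 2008; Chistikov and Rino, 2026]. That model has neither cancellations nor changes of basis.

Lemma 3.3 leads to the *outer dimension* of Paturi and Pudlák [2006], who related it to the distance of codes. The last step in the proof of Theorem 4.2 is an argument of their kind. Outer dimension is equivalent to the complexity of linear data structures [Dvir et al., 2019], and the hardness of random data structure problems is classical [Miltersen, 1993].

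Lemma C.2 is the version of this hardness that we need, with sign entries, real coefficients and almost full dimension. Its proof combines dimension counting in the style of Shoup and Smolensky [1997] with an inequality of the type proved by Nie and Wang [2015]. What is new here is the construction of sparse, undirected, unattributed graphs whose colored walks force these subspaces on every realization.

## 6 Conclusion

The sparsity observed in Caterpillar GNNs depends on the data. It cannot be guaranteed by a better choice of walks, by a change of basis, or by a constant factor of spare nodes.

Our bounds concern exact linear realizations with one color per node. They do not cover approximate counts or nonlinear encodings. They also concern a single layer, at which the spaces $U_{t,c}$ are still growing, and we leave open the density after these spaces stabilize.

We have not determined the worst-case exponent when linearly many spare nodes are allowed. It lies between $3/2$ and $2$. By Proposition 3.2, exceeding $3/2$ requires $d_L\gg\sqrt n$, and a dense random matrix of that size no longer fits into $O(n)$ edges.

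## A Realizations

Our lower bounds use the definition of a realization only through the next lemma.

**Lemma A.1.** *Fix a realization. For every $z\in U_{t,c}$, there is $\xi\in\mathbb R^{N_t}$ such that $z^\top w_a=\xi^\top x_a$ for all $a\in\Sigma^t$ ending in $c$.*

*Proof.* By linearity, assume that $z=w_b$ with $b=b_1\cdots b_{t-1}c$. Joining two walks at their common last vertex gives
$$w_b^\top w_a=\#(a\,b_{t-1}\cdots b_1)=\omega_{2t-1}^\top Q_{b_1}T_{2t-2}\cdots Q_{b_{t-1}}T_t\,x_a. \tag{1}$$
The right-hand side is a linear function of $x_a$ that depends only on $b$. ∎

**Proof of Proposition 3.1.** Give each column of $B_t$ the color that supports it, so that $Q_cB_t^\top=B_t^\top P_c$. The orthogonal projection $\Pi_t=B_t(B_t^\top B_t)^{-1}B_t^\top$ fixes $w_a$ for all $a\in\Sigma^t$. Put
$$\alpha=B_1^\top\mathbf 1,\qquad \omega_t=(B_t^\top B_t)^{-1}B_t^\top\mathbf 1 .$$
Then $x_a=B_t^\top w_a$ by induction on $t$, since
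$$Q_cC_t^\top B_t^\top w_a=B_{t+1}^\top P_cA\Pi_tw_a=B_{t+1}^\top w_{ac}.$$
Hence $\omega_t^\top x_a=\mathbf 1^\top\Pi_tw_a=\#a$.

For an arbitrary realization, apply Lemma A.1 to an orthonormal basis of $U_{t,c}$. This gives a linear map sending $x_a$ to $w_a$ for all $a\in\Sigma^t$ ending in $c$. These states therefore span a space of dimension at least $r_{t,c}$. They are supported on the nodes of color $c$. ∎

The states of GLA satisfy $w_b^\top w_a=x_b^\top(B_t^\top B_t)^{-1}x_a$. The middle matrix commutes with every $Q_c$, so it can be absorbed into an adjacent weight matrix. By (1) with $t=L+1$, this gives the mirrored computational graph of Section 4.3.

**Proof of Proposition 3.2.** For each color $c$, choose $r_{t,c}$ vertices of that color whose coordinates determine the vectors of $U_{t,c}$. These vertices form $N_t$. Let $R_t\in\mathbb R^{V\times N_t}$ recover a vector of $\bigoplus_cU_{t,c}$ from these coordinates. It is block diagonal by color, so each row has at most $d_t$ nonzero entries.

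Let $T_t$ consist of the rows $N_{t+1}$ of $AR_t$, and put $\alpha=\mathbf 1$ and $\omega_t=R_t^\top\mathbf 1$. By induction, $x_a$ is the restriction of $w_a$ to $N_t$, so $\omega_t^\top x_a=\#a$. Row $v$ of $T_t$ has at most $d_t\deg(v)$ nonzero entries. ∎

**Proof of Lemma 3.3.** Let $\xi_i$ correspond to $z_i$ in Lemma A.1. Define row $i$ of $F$ as $\xi_i^\top Q_{c_i}T_t$, restricted to the nodes of color $c$. This gives property 3. For $a\in\Sigma^t$ ending in $c$, we have
$$(Fx_a)_i=\xi_i^\top x_{ac_i}=z_i^\top w_{ac_i}=z_i^\top Aw_a .$$
Thus $F$ maps the span of these states onto $\mathcal K$, which gives property 1. By the proof of Proposition 3.1, this span has codimension at most $s$ in the domain of $F$. This gives property 2. ∎

## B Templates

A *class word* is a word whose letters are all classes. In an implementation, it has the same occurrences in $G$ as in $H$.

**Lemma B.1.** *Let $G$ implement $H$, and let the word $a$ end in a class. Then $w_a$ is a multiple of $w_b$ for a class word $b$ that is a suffix of $a$.*

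*Proof.* If $a$ is not a class word, let $a_i$ be its last letter that is not a class. Then $w_{a_1\cdots a_i}$ is supported outside $H$. All vertices of the class $a_{i+1}$ have the same neighbors outside $H$. Hence $w_{a_1\cdots a_{i+1}}$ is a multiple of $P_{a_{i+1}}\mathbf 1$. Let $b$ be the suffix starting at $a_{i+1}$. ∎

**Proof of Lemma 3.4.**

*1. Construction.* For every part $g$, add a path $g_1\cdots g_{h-1}$ and join its *hub* $g_{h-1}$ to all vertices of the part. The degree is constant on each level, and there are at most $J$ levels. So at most $2J+2$ different degrees occur at this point.

Add an ordered *pool* of $4J+1$ vertices. For each part $g$ in turn, join $g_1$ to an initial segment of the pool. Choose the segment so that the degree of $g_1$ exceeds $J$, avoids the $2J+2$ values above, and differs from all earlier choices. At most $4J+1$ of the $4J+2$ segment lengths are forbidden. Finally, delete the unused pool vertices.

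The size bounds are immediate. Every part is a union of classes, so the all-or-none condition holds.

*2. Classes are separated from all other vertices.* We show that $g_i$ has a unique $\chi^{(i)}$-color. This holds for $i=1$, because pool vertices have degree at most $J$.

For $i\ge2$, a vertex colored like $g_i$ must be adjacent to $g_{i-1}$. If $i\ge3$, the only other candidate is $g_{i-2}$, whose color is already unique. If $i=2$, the other candidates are pool vertices. All their neighbors are first vertices of paths, whereas $g_2$ has a neighbor that is not. So $\chi^{(2)}$ separates them from $g_2$.

Consequently, $\chi^{(h)}(v)$ determines which hubs are adjacent to $v$. For $v\in H$, this set is nonempty and determines the class of $v$. A vertex outside $H$ that is adjacent to a hub is some $g_{h-2}$ if $h\ge3$, and a pool vertex if $h=2$. In the first case its color is unique. In the second case all its neighbors are hubs, which holds for no vertex of $H$.

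*3. Classes are not split.* We claim that, for $0\le i\le h-1$, the coloring $\chi^{(i)}$ is constant

- on each level, and
- on $\{g_j\mid g\text{ is a part of }\tau\}$, for every tag $\tau$ and every $j$ with $i<j\le h-1$.

This is clear for $i=0$. Assume it for $i-1$. Vertices of one level have equally many neighbors in each adjacent level, and one hub per tag. Hubs have index $h-1>i-1$, so the first item follows. For $j>i$, the neighbors of $g_j$ are $g_{j-1}$, where $j-1>i-1$, and either $g_{j+1}$ or the vertices of $g$. Parts of one tag have equal sizes, so the second item follows.

Two vertices of one class thus have the same $\chi^{(h-1)}$-color, the same hubs, and equally many neighbors in each level. They receive the same $\chi^{(h)}$-color. ∎

## C Edge Lower Bounds

We twice use the fact that an $i$-dimensional subspace contains at most $2^i$ sign vectors [Odlyzko, 1988]. It holds because some $i$ coordinates determine all the others.

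### C.1 The Matrices of GLA

**Proof of Proposition 4.1.** Let $M=2m^2$. Take three copies of $\mathbb Z_M$ as levels, and join equal elements of consecutive levels. The middle level is a single class $Y$. The classes of the first level are the pairs $\{2j,2j+1\}$, and those of the third level are the pairs $\{2j+1,2j+2\}$. In each outer level, index the pairs by $[m]^2$ and use the two coordinates as tags. Lemma 3.4 gives a graph with $\Theta(M)$ vertices and edges.

Let $u_i$ be the unit vectors on $Y$, and let $\zeta=\sum_i(-1)^iu_i$. By Lemma B.1, the columns of $B_2$ of color $Y$ are multiples of vectors $u_i+u_{i+1}$ or of $\mathbf 1_Y$. Every $u_i+u_{i+1}$ lies in $U_{2,Y}$, so $U_{2,Y}$ is the hyperplane $\zeta^\perp$ in $\mathbb R^Y$.

Let $Z$ be one of the $M$ pairs. The incidence vectors of length three ending in $Z$ are multiples of $\mathbf 1_Z$ or of unit vectors, and both unit vectors occur. Hence some column of $B_3$ is a nonzero multiple of a unit vector on $Z$. Shift the indices so that its position is $0$.

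Up to nonzero factors, the entries of color $Y$ in the corresponding column of $C_2$ are the coefficients of the projection of $u_0$ onto $\zeta^\perp$. Write this projection as
$$u_0-\zeta/M=\sum_{i=0}^{M-1}\lambda_i(u_i+u_{i+1})+2\beta\,\mathbf 1_Y ,$$
where unselected vectors have coefficient zero. Put $\theta_i=(-1)^i(\lambda_i+\beta)$. Comparing coordinate $i$ gives $\theta_i-\theta_{i-1}=-1/M$ for $1\le i<M$, so the $\theta_i$ are distinct. Since $\lambda_i=0$ implies $\theta_i=\pm\beta$, at most two $\lambda_i$ vanish. Summing over $Z$ gives $\operatorname{nnz}(C_2)\ge M(M-2)$. ∎

### C.2 Product Codes

**Lemma C.1.** *For every $D\ge1$, there is $\Gamma\in\{\pm1\}^{7D\times D}$ with $\operatorname{nnz}(\Gamma v)\ge D$ for all $v\ne0$.*

*Proof.* Choose $\Gamma$ uniformly at random. A fixed set of $6D$ rows has rank below $D$ with probability at most $\sum_{i<D}2^{i-6D}<32^{-D}$. There are $\binom{7D}{D}\le(7e)^D<32^D$ such sets. So for some $\Gamma$, every $\Gamma v$ with $v\neq0$ has fewer than $6D$ zeros. ∎

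**Proof of Theorem 4.2.**

*1. The code.* For $i\in[L]$, put $D_i=p^{f_{L-i}}$, so that $D_L=1$. For $i<L$, take $\Gamma_i\in\{\pm1\}^{7D_i\times D_i}$ from Lemma C.1. Let
$$\Gamma=\Gamma_1\otimes\cdots\otimes\Gamma_{L-1},\qquad k=D_1\cdots D_{L-1}=p^{f-1}.$$
The rows of $\Gamma$ are indexed by $S=[7D_1]\times\cdots\times[7D_{L-1}]$. Ranks and minimum distances multiply under tensor products. So $\operatorname{col}\Gamma$ has dimension $k$, and each of its nonzero vectors has at least $k$ nonzero entries.

*2. The template.* For $i\in[L]$, let
$$H_i=[7D_1]\times\cdots\times[7D_{i-1}]\times[D_i]\times\{\pm1\}.$$
For $i<L$, add the edges
$$(y_1,\dots,y_{i-1},j,\sigma)\ \sim\ (y_1,\dots,y_{i-1},y_i,j',\sigma\,\Gamma_i[y_i,j])$$
for all $y_i\in[7D_i]$ and $j'\in[D_{i+1}]$. These edges form a biregular graph with degrees $7D_iD_{i+1}$ and $D_i$.

The classes of $H_1$ are singletons. For $2\le i\le L$, the tag of $H_i$ is its $[D_i]$-coordinate. In particular, $H_L$ is a single class $Y$, which we identify with $S\times\{\pm1\}$.

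Finally, let $H_{L+1}=S\times[p]\times\{\pm1\}$, and join $(y,\rho,\sigma)$ to $(y,\sigma)\in Y$. The classes of this level are the $7^{L-1}p^f$ pairs $Z_{y,\rho}=\{(y,\rho,\pm1)\}$. Arrange them in a rectangle with sides $7^{\lceil(L-1)/2\rceil}p^{f/2}$ and $7^{\lfloor(L-1)/2\rfloor}p^{f/2}$, and use the rows and the columns as tags.

*3. Size.* For $i<L$, the number of edges between $H_i$ and $H_{i+1}$ is
$$2\cdot7^i\,(D_1\cdots D_i)\,D_iD_{i+1}=2\cdot7^ip^f .$$
Here we used $\sum_{j=1}^if_{L-j}=f-f_{L+1-i}$ and $f_{L-i}+f_{L-i-1}=f_{L+1-i}$. The last level has $2\cdot7^{L-1}p^f$ vertices, each of degree one. Since $D_i\le p^{f/2}$, there are $J=O(7^{L/2}p^{f/2})$ parts. Lemma 3.4 gives an implementation with $n=\Theta(7^Lp^f)$ vertices and $O(n)$ edges.

*4. The subspace.* For a vector $u$ on $Y$, define $u^-\in\mathbb R^S$ by $u^-(y)=u(y,1)-u(y,-1)$. Consider a class word $a$ of length at most $L$ that ends in $Y$ and occurs in $H$.

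If $a$ avoids $H_1$, then $w_a^-=0$, because flipping all signs is an automorphism of $H-H_1$ that preserves every class.

Otherwise, $a$ has length $L$ and visits the levels in order. It starts at some $(j_1,\sigma)$ and passes through the classes $j_2,\dots,j_{L-1}$. It has exactly one occurrence for each $y\in S$, ending at $(y,\sigma\prod_{i<L}\Gamma_i[y_i,j_i])$. Hence $w_a^-$ is $\sigma$ times the column $(j_1,\dots,j_{L-1})$ of $\Gamma$. By Lemma B.1,
$$\{u^-\mid u\in U_{L,Y}\}=\operatorname{col}\Gamma .$$

Appending $Z_{y,\rho}$ to such a word gives a unit vector on $Z_{y,\rho}$, and changing $\sigma$ gives the other one. Let $z_{y,\rho}\in U_{L+1,Z_{y,\rho}}$ be the unit vector of sign $1$ minus that of sign $-1$. Then $z_{y,\rho}^\top Au=u^-(y)$.

The space $\mathcal K$ of Lemma 3.3 is therefore $\operatorname{col}\Gamma$ with every coordinate repeated $p$ times. It has dimension $k$, and each of its nonzero vectors has at least $kp$ nonzero entries.

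*5. Counting edges.* Let $|N_L|\le r_L+s$. By Proposition 3.1, at most $r_{L,Y}+s$ of these nodes have color $Y$. Lemma 3.3 gives a matrix $F$ of rank $k+s'$ with $0\le s'\le s$.

Choose $k+s'$ independent columns of $F$. Since $\mathcal K$ has codimension $s'$ in $\operatorname{col}F$, the span of any $s'+1$ of them contains a nonzero vector of $\mathcal K$. These columns thus have at least $kp$ nonzero entries in total. Averaging over all such subsets gives
$$\operatorname{nnz}(F)\ge\frac{k+s'}{s'+1}\,kp\ge\frac{p^{2f-1}}{s+1}.$$
Different rows of $F$ belong to different colors, so $\operatorname{nnz}(T_L)\ge\operatorname{nnz}(F)$. ∎

We verify the two remarks after the theorem. For fixed $L$, every color class has $O(k)$ vertices, so Proposition 3.2 gives $O(kn)=O(p^{2f-1})$ edges per layer. For $p=4$, we have $\log n=\Theta(f)=\Theta(\varphi^L)$, where $\varphi$ is the golden ratio. The bound for $s=0$ is then $\Omega(n^2/49^L)$, and $49<\varphi^9$.

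### C.3 Copies of a Random Subspace

Let $M=qm$, and divide $[M]$ into $m$ *blocks* of size $q$. In a matrix with $M$ rows, a *cell* is the intersection of one column with one block of rows.

**Lemma C.2.** *For every $0<\eta<1$, there is $\gamma>0$ such that the following holds for all large $m$ and all $1\le q\le m/2$. Some $\Gamma\in\{\pm1\}^{M\times m}$ has both of these properties:*

1. *every block of rows has rank $q$;*
2. *every real matrix $F$ with at most $(1-\eta)M$ columns and $\operatorname{col}\Gamma\subseteq\operatorname{col}F$ has more than $\gamma m^2$ nonzero cells.*

*Proof.* Choose $\Gamma$ uniformly at random. Property 1 fails with probability at most $m\sum_{i<q}2^{i-m}<m2^{-m/2}$.

For property 2, pad $F$ with zeros to $\lfloor(1-\eta)M\rfloor$ columns. Let $\gamma\le1/2$, and put
$$\nu=Mm,\qquad D=\lfloor\eta\nu/2\rfloor .$$
Fix a set of at most $\gamma m^2$ cells. Let $\mathcal M$ be the set of sign matrices of the form $FR$ with $F$ supported on these cells, and let $\mu=|\mathcal M|/2^\nu$. Here $F$ has $\nu_1\le\gamma\nu$ free entries, and $R$ has $\nu_2\le(1-\eta)\nu$ entries.

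Consider the $\binom\nu D$ products of $D$ distinct entries of $\Gamma$ as functions on $\mathcal M$. Let $\Delta$ be the dimension of their span. We bound $\Delta$ from both sides.

On the whole cube, these products are orthonormal for the inner product $2^{-\nu}\sum_\Gamma\psi(\Gamma)\psi'(\Gamma)$. Restricting the sum to $\mathcal M$ gives a Gram matrix of rank $\Delta$, with eigenvalues in $[0,1]$ and all diagonal entries equal to $\mu$. Its rank is at least its trace, so $\Delta\ge\mu\binom\nu D$.

After the substitution $\Gamma=FR$, each product is homogeneous of degree $D$ in the free entries of $F$, and also in the entries of $R$. Counting monomials gives $\Delta\le\binom{D+\nu_1}{D}\binom{D+\nu_2}{D}$.

We use the standard estimate $\sum_{j\le\gamma\nu}\binom\nu j\le(e/\gamma)^{\gamma\nu}$. Since $D+\nu_1\le\nu$ and $D+\nu_2\le(1-\eta/2)\nu$, we have for large $m$
$$\binom{D+\nu_1}{D}\le\binom{\nu}{\nu_1}\le(e/\gamma)^{\gamma\nu},\qquad
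\frac{\binom{D+\nu_2}{D}}{\binom\nu D}\le(1-\eta/2)^D\le e^{-\eta^2\nu/5}.$$
Hence $\mu\le(e/\gamma)^{\gamma\nu}e^{-\eta^2\nu/5}$.

There are at most $\nu$ cells, so there are at most $(e/\gamma)^{\gamma\nu}$ choices of the fixed set. Property 2 thus fails with probability at most
$$\exp\big(\nu\,(2\gamma\ln(e/\gamma)-\eta^2/5)\big).$$
If $\gamma$ is small enough in terms of $\eta$, both failure probabilities tend to zero uniformly in $q$. ∎

**The template.** Take $\Gamma$ and $\gamma$ from Lemma C.2 with $\eta=\varepsilon/4$, and let $K\ge1$. The levels are
$$H_1=[m]\times\{\pm1\},\qquad H_\ell=I_\ell\times[M]\quad(2\le\ell\le L+1),$$
where $I_2=\{\pm1\}$, $I_L=[K]$, and all other $I_\ell$ are singletons.

Join $(j,\sigma)\in H_1$ to $(\tau,y)\in H_2$ whenever $\sigma\tau=\Gamma[y,j]$. These edges form a biregular graph with degrees $M$ and $m$. Between later consecutive levels, join all vertices with the same second coordinate.

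The classes of $H_1$ are singletons. For $2\le\ell\le L$, the tag of $H_\ell$ is the first coordinate. In particular, $H_L$ has classes $Y_1,\dots,Y_K$ of size $M$. The classes of $H_{L+1}$ are the blocks $Z_1,\dots,Z_m$.

The template has $2m+(K+L)M$ vertices, at most $(2m+3K+L)M$ edges, and $3m+K+L-1$ parts.

**Lemma C.3.** *Let $G$ implement this template and have $n\le(1+\varepsilon/2)KM$ vertices. Then:*

- *(a) $r_t\le2mK+(n-KM)$ for all $t\le L+1$;*
- *(b) every realization with $|N_L|\le(1-\varepsilon)n$ has $\operatorname{nnz}(T_L)\ge\varepsilon\gamma Km^2/4$.*

*Proof.* Identify vectors on any class outside $H_1$ with vectors in $\mathbb R^M$. A step between two such classes copies the vector, except that a step into $Z_j$ restricts it to the block.

(a) Let $\Lambda$ be the span of the columns of $\Gamma$ and the indicators of the blocks, so that $\dim\Lambda\le2m$. Consider a class word of length at most $L+1$ that ends in $Y_i$ and occurs in $H$.

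If it avoids $H_1$, its incidence vector is constant on each block. Otherwise, one step after its last visit to $H_1$, the vector is a multiple of $\mathbf 1\pm\Gamma[-,j]$ for some $j$. Going from $H_1$ to $H_{L+1}$ and back to $H_L$ takes at least $L+2$ letters, so all remaining steps copy this vector.

In both cases the incidence vector lies in $\Lambda$. By Lemma B.1, $r_{t,Y_i}\le2m$ for $t\le L+1$. The other colors contribute at most their number of vertices, which is $n-KM$.

(b) Consider the words of length $L$ that start at $(j,\pm1)$, pass through the class $\tau=1$ of $H_2$, and continue to $Y_i$. Their incidence vectors are $(\mathbf 1\pm\Gamma[-,j])/2$. Hence $\operatorname{col}\Gamma\subseteq U_{L,Y_i}$.

By property 1 of Lemma C.2, the restriction of $\operatorname{col}\Gamma$ to any block is all of $\mathbb R^q$. So $U_{L+1,Z_j}$ contains the unit vector $z_y$ for every $y\in Z_j$. Apply Lemma 3.3 to the color $Y_i$ and the vectors $(z_y)_{y\in[M]}$. Here $\mathcal K=U_{L,Y_i}$.

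We obtain a matrix $F_i$ with $\operatorname{col}\Gamma\subseteq\operatorname{col}F_i$ and one column per node of color $Y_i$ in layer $L$. A nonzero cell in column $v$ and block $j$ gives an edge from $v$ to a node of color $Z_j$. These edges are distinct over all cells of all the $F_i$.

We have $|N_L|\le(1-\varepsilon)(1+\varepsilon/2)KM\le(1-\varepsilon/2)KM$. Therefore at least $\varepsilon K/4$ of the matrices $F_i$ have at most $(1-\varepsilon/4)M$ columns, since otherwise
$$|N_L|>(1-\varepsilon/4)^2KM>(1-\varepsilon/2)KM .$$
By property 2 of Lemma C.2, each of these matrices has more than $\gamma m^2$ nonzero cells. ∎

**Proof of Theorem 4.3.** Take $K=m$. For any $q\le m/2$, Lemma 3.4 gives an implementation with $n=qm^2+O(qm)$ vertices and $O(n)$ edges. For large $m$, Lemma C.3 yields
$$r_t\le2m^2+O(qm)\quad(t\le L+1),\qquad \operatorname{nnz}(T_L)=\Omega(m^3)\quad\text{if }|N_L|\le(1-\varepsilon)n. \tag{2}$$
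With $q=\lceil3/\varepsilon\rceil$, this proves (a) and (b). Every color class then has $O(m)=O(\sqrt n)$ vertices, so (c) follows from Proposition 3.2. ∎

**Proof of Theorem 4.4.** For the first row, take $q=\lceil\sqrt m\,\rceil$ in (2). Then $n=\Theta(m^{5/2})$, and the bounds follow.

For the second row, take $m$ even, $q=\lceil3/\varepsilon\rceil$ and $K=\lceil\sqrt m\,\rceil$. We implement the template at height one by giving its classes distinct odd degrees, and all added vertices even degrees.

Vertices of $Y_i$ have degree at most three in $H$. Assign them the target degree $2i+1$. The remaining classes have $O(m)$ vertices in total, all of degree $O(m)$. Assign these classes distinct odd targets of size $O(m)$ that exceed both $2K+1$ and their present degrees. Reach the targets by joining each class completely to an initial segment of a pool of $O(m)$ new vertices.

Now $H$ has an even number of vertices, all of odd degree. So an even number of pool vertices have odd degree. If there are any, join them to one further vertex. All added vertices then have even degree, and the graph implements $H$ at height one.

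It has $n=KM+O(m)=\Theta(m^{3/2})$ vertices and $O(K^2M+m^2)=O(n^{4/3})$ edges. For large $m$, Lemma C.3 gives $r_t\le2mK+O(m)\le\varepsilon n$ for $t\le L+1$. It also gives $\operatorname{nnz}(T_L)=\Omega(Km^2)=\Omega(n^{5/3})$ whenever $|N_L|\le(1-\varepsilon)n$. ∎
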